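\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Remark}[Def]{Remark}
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Theorem}[Def]{Theorem}
\newtheorem{Example}[Def]{Example}
\newtheorem{Assumption}[Def]{Assumption}

\title{A Self-Consistent Time Horizon for Dividend Maximization with Bounded Rates under an Ornstein-Uhlenbeck Interest Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

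\begin{abstract}\noindent
A company maximizes its discounted dividends and terminal surplus up to a forecast of its ruin time, which it takes as given. We ask whether the forecast can come true. The surplus is a Brownian motion with positive drift, the dividend rate is bounded, and the interest rate is an independent Ornstein-Uhlenbeck process with positive long-term yield. We prove that exactly one stopping time is the ruin time of a strategy that is optimal for it. This strategy pays when the interest rate exceeds a $C^1$ function of the surplus. As the bound on the dividend rate grows, the function converges locally uniformly to a positive, strictly increasing limit. Thus the classical barrier is reversed in the limit: a low surplus is paid out and a high one is retained. For large finite bounds the strategy has a band structure.
\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 60H30, 35R35, 91G05

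\section{Introduction}

Since De Finetti \cite{definetti}, an insurance company has often been valued by the expected discounted dividends that it pays before ruin. For a Brownian surplus and a constant positive interest rate, one should pay when the surplus is above a fixed level, see \cite{slg}, \cite{asmussen}. Under a Cox-Ingersoll-Ross rate the level becomes a non-increasing function of the rate \cite{bandini}. An Ornstein-Uhlenbeck rate, which can be negative, was treated with viscosity solutions in \cite{eis15}.

Much of the difficulty comes from the dependence of the ruin time on the strategy. Eisenberg, Kremsner and Steinicke \cite{eks} therefore proposed to optimize up to a horizon fixed in advance, at which the remaining surplus or deficit is settled. Their horizon is either a constant or a forecast made by the company's analysts, namely the ruin time under a constant benchmark dividend rate. They show that the company should pay when one unit due at the horizon is worth less than one unit today. In both of their models this is the case whenever the interest rate is positive.

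A company that follows this advice does not follow the benchmark, and so it invalidates the forecast. Can the analysts be right? That is, is there a stopping time $\tau$ such that the company, optimizing up to $\tau$, is ruined exactly at $\tau$? And if so, can the analysts choose between several such forecasts? We call such a horizon \emph{self-consistent}. To our knowledge the question has not been studied. It is trivial for a strictly positive interest rate, since then the company always pays as much as it can.

We answer it in the model of \cite{eks}: the surplus and the interest rate are driven by independent Brownian motions, the long-term yield is positive, and the dividend rate is at most $\xi<\infty$. There is exactly one self-consistent horizon, even if forecasts may use the whole past and extraneous randomness (Theorem \ref{thm:main}). The company then pays when the interest rate is above a curve $\alpha(x)$, where $x$ is the surplus. Without the bound $\xi$, there is a continuum of self-consistent horizons for every negative initial rate (Example \ref{ex:many}). As $\xi\to\infty$, the curve converges locally uniformly to a positive and strictly increasing function (Theorem \ref{thm:large}). Consequently, for large $\xi$ there are positive interest rates at which the company pays if its surplus is small, waits if it is intermediate, and pays again if it is very large. Bands are known to occur in diffusion models with random profitability \cite{reppen}, but here the surplus has constant coefficients.

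Self-consistency amounts to a coupled forward-backward stochastic differential equation (FBSDE) whose drift is discontinuous in the backward variable. We solve it with a decoupling function, in the tradition of \cite{mpy}. As in Carmona and Delarue \cite{cd}, this function solves a scalar conservation law, and we use the classical $L^1$ and one-sided gradient estimates for such laws \cite{kruzhkov}, \cite{oleinik}. The closest well-posedness result that we know is due to Chen, Ma and Yin \cite{cmy}. They allow a discontinuity of the same type on a bounded time interval and obtain pathwise uniqueness in dimension one. Nam and Xu \cite{nam} treat measurable coefficients in any dimension, but need continuity in the backward variables. Neither result covers our equation, which has a two-dimensional state, a discount rate unbounded from below, and an unbounded terminal time that is part of the solution. Our uniqueness proof combines a local time estimate with the sweeping method for elliptic equations. A related translation argument was used for coordination games by Frankel and Pauzner \cite{fp}.

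Section \ref{sec:horizon} constructs the horizon by a Hamilton--Jacobi--Bellman (HJB) approach and proves its uniqueness through the backward equation. Section \ref{sec:large} studies large maximal dividend rates.

\section{Dividend Maximization with a Self-Consistent Time Horizon}\label{sec:horizon}

Let $(W,B)$ be a two-dimensional standard Brownian motion with respect to a filtration $\{\mF_t\}$ satisfying the usual conditions. The filtration may be larger than the one generated by $(W,B)$. Fix $\mu,\sigma,a,\delta,\xi>0$ and $b\in\R$. The set $\mathfrak A$ of admissible strategies consists of the progressively measurable processes $c$ with values in $[0,\xi]$. For an initial state $(r,x)$ in $\HH:=\R\times(0,\infty)$, let
\begin{align*}
&X_t=x+\mu t+\sigma W_t, && C_t=\int_0^tc_s\md s, && X^c_t=X_t-C_t,\\
&\md r_t=a(b-r_t)\md t+\delta\md B_t, && r_0=r, && U_t=\int_0^tr_s\md s .
\end{align*}
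The ruin time of $c$ is $\tau_c:=\inf\{t\ge0: X_t^c\le0\}$. In particular, $\tau_0$, $\tau_\zeta$ and $\tau_\xi$ belong to the constant strategies $0$, $\zeta$ and $\xi$. Throughout, we make the same assumption as \cite{eks}.

\begin{Assumption}\label{ass}
The long-term yield $\tilde b:=b-\frac{\delta^2}{2a^2}$ is positive.
\end{Assumption}

The return of $c\in\mathfrak A$ up to a stopping time $\tau$ is
\[
V(c,\tau):=\E\Big[\int_0^\tau e^{-U_s}c_s\md s+e^{-U_\tau}X^c_\tau\Big].
\]
Here and below, terms with the factor $e^{-U_\tau}$ are zero on $\{\tau=\infty\}$.

\begin{Def}
A stopping time $\tau$ is a \emph{self-consistent horizon} if some $c\in\mathfrak A$ maximizes $V(\cdot,\tau)$ over $\mathfrak A$ and satisfies $\tau_c=\tau$ a.s. We then call $(c,\tau)$ a self-consistent pair.
\end{Def}

\begin{Example}\label{ex:many}
Suppose for a moment that every non-decreasing adapted process $C$ is allowed, including lump sums at $\tau$. Let $r<\ell\le0$ and $\tau=\tau_0\wedge\inf\{t:r_t=\ell\}$. The discount factor increases on $[0,\tau]$. It is therefore optimal, path by path, to pay nothing before $\tau$ and to pay $X_\tau$ at $\tau$. This ruins the company at $\tau$, so every level $\ell\in(r,0]$ gives a forecast that fulfils itself.
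\end{Example}

We return to bounded rates and write
\[
\mA f:=\frac{\delta^2}2f_{rr}+a(b-r)f_r-rf,\qquad
\mG f:=\frac{\sigma^2}2f_{xx}+\mu f_x+\mA f .
\]
Let $S_t:=\sup_{s\le t}|\mu s+\sigma W_s|$ and $\kappa:=\tilde b/2$, and let $\beta$ be the positive root of
\begin{equation}\label{beta}
\frac{\sigma^2}2\beta^2+(\mu+\xi)\beta=\kappa .
\end{equation}
The letter $K$ denotes positive constants that may change from line to line.

\begin{Lemma}\label{lem:weights}
There are smooth functions $\Psi,\Theta$ of $r$, independent of $\xi$ and with bounded logarithmic derivatives, such that
\[
\Psi\ge1,\qquad \Theta\ge(1+|r|)\Psi,\qquad \mA\Psi\le-\kappa\Psi,\qquad\mA\Theta\le-\kappa\Theta,
\]
and $\Psi\ge e^{-r/a}$. Moreover, with $K$ independent of $\xi$,
\begin{gather}
\E\big[e^{-U_t}\Theta(r_t)\big]\le e^{-\kappa t}\Theta(r),\qquad
\E\Big[\sup_{s\le t}e^{-U_s}\Theta(r_s)\Big]<\infty,\label{int1}\\
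\E\Big[\sup_{t\ge0}e^{-U_t}(1+t+S_t)\Big]\le\E\Big[\int_0^\infty e^{-U_t}(1+|r_t|)(1+t+S_t)\md t\Big]\le K\Theta(r).\label{int2}
\end{gather}
\end{Lemma}

\begin{proof}
With $\hat b:=b-\delta^2/a^2$, one computes
\begin{equation}\label{doob}
\mA\big(e^{-r/a}f\big)=e^{-r/a}\Big(\frac{\delta^2}2f_{rr}+a(\hat b-r)f_r-\tilde bf\Big).
\end{equation}
Let $f_j=2\cosh(jr/a)+k$ for $j=1,2$. The function $\frac{\delta^2}2f_j''+a(\hat b-r)f_j'$ is bounded above and does not depend on $k$. So it is at most $\kappa f_j$ for a large $k>0$. Take $\Psi=e^{-r/a}f_1$, and let $\Theta$ be a large multiple of $e^{-r/a}f_2$.

Then $e^{\kappa t-U_t}\Theta(r_t)$ is a non-negative supermartingale. This gives the first part of \eqref{int1} and shows that $e^{-U_t}\to0$ a.s. The second part holds because $\sup_{s\le t}|r_s|$ has all exponential moments. The first inequality in \eqref{int2} follows from $e^{-U_t}=\int_t^\infty r_se^{-U_s}\md s$. The second follows from \eqref{int1} and the independence of $S$ and $B$.
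\end{proof}

Note that \eqref{beta} implies
\begin{equation}\label{super}
(\mG-\gamma\partial_x)\big(\Psi e^{-\beta x}\big)\le0\qquad\text{for all }\gamma\in[0,\xi].
\end{equation}
The next lemma contains the optimality rule of \cite{eks}, together with its necessity.

\begin{Lemma}\label{lem:response}
Let $\tau$ be a stopping time and let $Y_t:=e^{U_t}\E[e^{-U_\tau}|\mF_t]$, in its right-continuous version. A strategy $c$ maximizes $V(\cdot,\tau)$ if and only if, $\md t\otimes\mP$-a.e.\ on $\{t<\tau\}$,
\begin{equation}\label{rule}
c_t=\xi\ \text{ if }Y_t<1,\qquad c_t=0\ \text{ if }Y_t>1 .
\end{equation}
If $\tau=\tau_c$ for some $c\in\mathfrak A$, then $0\le Y_t\le\Psi(r_t)e^{-\beta X^c_t}$ for $t\le\tau$.
\end{Lemma}

\begin{proof}
By \eqref{int2}, Fubini's theorem and conditioning on $\mF_s$,
\[
V(c,\tau)-V(0,\tau)=\E\Big[\int_0^\tau c_s\big(e^{-U_s}-e^{-U_\tau}\big)\md s\Big]=\E\Big[\int_0^\tau e^{-U_s}c_s(1-Y_s)\md s\Big].
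\]
This proves the first claim. By \eqref{super}, $e^{-U_t}\Psi(r_t)e^{-\beta X^c_t}$ is a non-negative supermartingale. At $\tau_c$ it is at least $e^{-U_{\tau_c}}$, which proves the second.
\end{proof}

Besides classical elliptic regularity, the strong maximum principle and Hopf's lemma, we use the following facts.
\begin{itemize}
\item Elliptic operators with constant leading coefficients and bounded measurable lower order coefficients satisfy interior and boundary $W^{2,q}$ estimates. If the zero order coefficient is non-positive and $2\le q<\infty$, then on a smooth bounded planar domain the maximum principle holds and the Dirichlet problem with smooth data has a unique $W^{2,q}$ solution \cite[Theorems 9.1, 9.11, 9.13, 9.15]{gt}.
\item A continuous non-negative weak supersolution of a uniformly elliptic equation in divergence form with bounded coefficients vanishes near each of its interior zeros \cite[Theorem 8.18]{gt}.
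\item It\^o's formula holds for $W^{2,q}$ functions of $(r_t,X_t^c)$, $q>2$, until the exit from a bounded rectangle \cite[Section 2.10]{krylov}.
\item An SDE with bounded measurable drift and a constant invertible diffusion matrix has a pathwise unique strong solution \cite{ver}.
\end{itemize}

\subsection{HJB approach}

Suppose that a self-consistent pair has $Y_t=\phi(r_t,X^c_t)$. Since $e^{-U}Y$ is a martingale, \eqref{rule} suggests $\mG\phi=\xi\one_{[\phi<1]}\phi_x$, that is,
\begin{equation}\label{pde}
\mG\phi+\xi\,\partial_x(1-\phi)^+=0,\qquad\phi(r,0)=1 .
\end{equation}
This is a conservation law, and it is also the $x$-derivative of the usual HJB equation for dividends. We will use both facts.

\subsubsection{A comparison principle}

For a measurable function $\theta$ on $\HH$, let
\[
\mL_\theta w:=\frac{\sigma^2}2w_{xx}+(\theta w)_x+\mA w .
\]

\begin{Lemma}\label{lem:comp}
Let $|\theta|\le\mu+\xi$. Let $w\in C(\overline\HH)\cap W^{1,2}_{\rm loc}(\HH)$ satisfy $w(r,0)\le0$ and $w\le K\Theta$. If $\mL_\theta w\ge0$ in the sense of distributions on the open set $\{w>0\}$, then $w\le0$.
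\end{Lemma}

\begin{proof}
Let $0\le\psi\in C_c^\infty(\R^2)$ and $\eta_\eps(y):=\min\{1,(y/\eps-1)^+\}$. The function $\eta_\eps(w)\psi$ has compact support in $\{w>0\}\subset\HH$, so it may be used as a test function. The terms containing $\eta_\eps'$ are
\[
-\eta'_\eps(w)\psi\Big(\frac{\sigma^2}2w_x^2+\theta ww_x+\frac{\delta^2}2w_r^2\Big)
\le\eta'_\eps(w)\psi\,\frac{\theta^2w^2}{2\sigma^2}\le K\eps\psi .
\]
In the other terms, write $\eta_\eps(w)\nabla w=\nabla\int_0^w\eta_\eps(y)\md y$ and integrate by parts. Letting $\eps\to0$ gives
\[
\int_\HH w^+\Big(\frac{\sigma^2}2\psi_{xx}-\theta\psi_x+\mA^*\psi\Big)\ge0,
\qquad \mA^*\psi:=\frac{\delta^2}2\psi_{rr}-\big(a(b-r)\psi\big)_r-r\psi .
\]
The function $\pi(r):=\exp\{-a(r-\tilde b)^2/\delta^2\}$ satisfies $\mA^*\pi=-\tilde b\pi$. Since $w^+\le K\Theta$ and $\Theta$ grows at most exponentially, a cut-off and dominated convergence allow us to take $\psi=\pi e^{-\beta x}$. By \eqref{beta},
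\[
0\le\int_\HH w^+\pi e^{-\beta x}\Big(\frac{\sigma^2}2\beta^2+\theta\beta-\tilde b\Big)\le-\kappa\int_\HH w^+\pi e^{-\beta x}.
\]
Hence $w^+=0$.
\end{proof}

\subsubsection{Construction of the function $\phi$}

For the uniqueness proof we embed \eqref{pde} in a family of problems with a parameter $\lambda\in\R$:
\begin{equation}\label{family}
\mG v+\xi\,\partial_x(1-\lambda\Theta-v)^+=0\ \text{ in }\HH,\qquad v(r,0)=1,\qquad0\le v\le\Psi e^{-\beta x}.
\end{equation}
Fix $q\in(2,\infty)$. Solutions are required to lie in $W^{2,q}$ on each bounded rectangle in $\HH$. In particular they belong to $C^1(\overline\HH)$.

\begin{Lemma}\label{lem:family}
Problem \eqref{family} has a unique solution $v^\lambda$. It satisfies $|\nabla v^\lambda|\le K\Theta$, and it depends continuously on $\lambda$, uniformly on bounded subsets of $\overline\HH$.
\end{Lemma}

\begin{proof}
Put $k:=1-\lambda\Theta$.

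$\bullet$ Let $w=v-\bar v$ be the difference of two solutions. Then $\mu w+\xi(k-v)^+-\xi(k-\bar v)^+=\theta w$ for some $\theta$ with values in $[\mu-\xi,\mu]$. So $\mL_\theta w=0$, and Lemma \ref{lem:comp} applied to $\pm w$ gives uniqueness.

$\bullet$ Choose smooth bounded domains $O_n$ with $(-n,n)\times(0,n)\subset O_n\subset\HH$. Given $\bar v\in C(\overline O_n)$, consider
\[
\mG v=\xi\min\{1,n(k-\bar v)^+\}\,v_x\ \text{ in }O_n,\qquad v=e^{-\beta x}\ \text{ on }\partial O_n .
\]
By \eqref{doob}, the equation for $e^{r/a}v$ has the zero order coefficient $-\tilde b<0$. So there is a unique solution, and $0\le v\le\Psi e^{-\beta x}$ by \eqref{super} and the maximum principle. The $W^{2,q}$ estimates show that $\bar v\mapsto v$ is a continuous map of $C(\overline O_n)$ into a compact subset. By Schauder's theorem it has a fixed point $v_n$.

On a fixed bounded rectangle, the local $W^{2,q}$ estimates are uniform for large $n$. Thus a subsequence of $v_n$ converges to some $v$, weakly in $W^{2,q}$ and strongly in $C^1$ on each such rectangle. As $k$ does not depend on $x$, we have $v_x=0$ a.e.\ on $\{v=k\}$. Therefore
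\[
\min\{1,n(k-v_n)^+\}\,\partial_xv_n\to\one_{[v<k]}v_x=-\partial_x(k-v)^+
\]
a.e.\ and locally boundedly. Hence $v$ solves \eqref{family}.

$\bullet$ Rescale a disc, or a half-disc at the boundary, with centre $(r,x)$ and radius $1/(1+|r|)$ to unit size. The coefficients of the rescaled equation are bounded uniformly in $(r,x)$ and $\lambda$. The local estimates and Sobolev's embedding give $|\nabla v^\lambda|\le K(1+|r|)\Psi\le K\Theta$.

$\bullet$ If $\lambda_n\to\lambda$, the same compactness argument shows that every subsequence of $v^{\lambda_n}$ has a further subsequence converging to a solution of \eqref{family}. By uniqueness, the limit is $v^\lambda$.
\end{proof}

From now on, $\phi:=v^0$, extended by $1$ for $x<0$.

\subsubsection{Properties of the function $\phi$}

By \cite{ver}, applied to the pair $(r_t,X^*_t)$ after localization in $r$, the equation
\begin{equation}\label{sde}
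\md X^*_t=(\mu-c^*_t)\md t+\sigma\md W_t,\qquad c_t^*:=\xi\one_{[\phi(r_t,X^*_t)<1]},\qquad X_0^*=x,
\end{equation}
has a pathwise unique strong solution. Let $\tau^*:=\tau_{c^*}$.

\begin{Lemma}\label{lem:exist}
The pair $(c^*,\tau^*)$ is self-consistent, and $\phi(r,x)=\E[e^{-U_{\tau^*}}]$.
\end{Lemma}

\begin{proof}
By It\^o's formula and \eqref{pde}, the process $e^{-U_t}\phi(r_t,X_t^*)$, stopped at $\tau^*$, is a local martingale. By \eqref{int1} and \eqref{int2} it is a martingale that converges in $L^1$ to $e^{-U_{\tau^*}}$. So the process $Y$ belonging to $\tau^*$ equals $\phi(r_t,X^*_t)$ up to $\tau^*$, and $c^*$ satisfies \eqref{rule}.
\end{proof}

Since $\tau_\xi\le\tau^*\le\tau_0$, it follows that
\begin{equation}\label{sandwich}
\E\Big[\inf_{\tau_\xi\le t\le\tau_0}e^{-U_t}\Big]\le\phi(r,x)\le\E\Big[\sup_{\tau_\xi\le t\le\tau_0}e^{-U_t}\Big].
\end{equation}
In particular $\phi>0$, because $\mP[\tau_0<\infty]>0$.

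\begin{Lemma}\label{lem:curve}
We have $\phi_r<0$ in $\HH$. There is a function $\alpha\in C^1(0,\infty)$ such that $\phi(r,x)-1$ has the sign of $\alpha(x)-r$. Moreover, $\alpha(x)\to-\infty$ as $x\to\infty$.
\end{Lemma}

\begin{proof}
Let $\theta=\mu-\xi\one_{[\phi<1]}$. Differentiating \eqref{pde} with respect to $r$ gives
\[
\mL_\theta\phi_r=a\phi_r+\phi .
\]
The right-hand side is positive on $\{\phi_r>0\}$, and $\phi_r(r,0)=0$. So $\phi_r\le0$ by Lemma \ref{lem:comp}. Now $w=-\phi_r\ge0$ satisfies $(\mL_\theta-a)w=-\phi<0$. If $w$ had a zero in $\HH$, it would vanish near that point, which contradicts this equation.

The process $U_t$ is the sum of $r(1-e^{-at})/a$ and a process that does not depend on $r$, and $\tau_\xi>0$. So \eqref{sandwich}, with monotone and dominated convergence, shows that $\phi(r,x)$ tends to $\infty$ as $r\to-\infty$ and to $0$ as $r\to\infty$. The implicit function theorem now yields $\alpha$. Finally, $\phi\le\Psi e^{-\beta x}$ gives
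\begin{equation}\label{far}
\alpha(x)<r\qquad\text{whenever }x>\beta^{-1}\ln\Psi(r),
\end{equation}
which proves the last claim.
\end{proof}

\subsubsection{The associated control problem}

The rule $c^*$ also arises from a single optimization problem, in which the shareholders must cover every deficit immediately and at no extra cost. Let $I^c_t:=\sup_{s\le t}(X^c_s)^-$ and $\hat X^c:=X^c+I^c$, so that $0\le\hat X^c_t\le x+2S_t$. Define
\begin{equation}\label{J}
J^c(r,x):=\E\Big[\int_0^\infty e^{-U_t}\big(c_t\md t-\md I^c_t\big)\Big]
=x+\E\Big[\int_0^\infty e^{-U_t}\big(\mu-r_t\hat X^c_t\big)\md t\Big]
\end{equation}
and $F:=\sup_{c\in\mathfrak A}J^c$. The second equality in \eqref{J} follows from the product rule for $e^{-U}\hat X^c$ and Lemma \ref{lem:weights}. That differentiation turns reflection into absorption is well known in singular control, see \cite{ks}, and \cite{fs} for dividends. Here it takes the following form.

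\begin{Theorem}[Verification Theorem]\label{thm:ver}
Under Assumption \ref{ass}, $F_x=\phi$. A strategy $c$ maximizes $J^c(r,x)$ if and only if $c_t=\xi\one_{[r_t>\alpha(\hat X^c_t)]}$ holds $\md t\otimes\mP$-a.e.
\end{Theorem}

\begin{proof}
The function $f(r):=\mu+\frac{\sigma^2}2\phi_x(r,0)$ is continuous and $|f|\le K\Theta$. By \eqref{int1}, its resolvent $G(r):=\E\big[\int_0^\infty e^{-U_t}f(r_t)\md t\big]$ satisfies $|G|\le K\Theta$, and it is a $C^2$ solution of the ordinary differential equation $\mA G=-f$. Let $v(r,x):=G(r)+\int_0^x\phi(r,y)\md y$. Then $|v|\le K\Theta$. Integrating \eqref{pde} in $x$ gives the HJB equation
\[
\mG v+\sup_{0\le c\le\xi}c\,(1-v_x)=0,\qquad v_x(r,0)=1 .
\]
The derivatives $v_{xx}$ and $v_{xr}$ are continuous on $\overline\HH$, and by the equation so is $v_{rr}$. It\^o's formula, localization and \eqref{int1} yield
\[
v(r,x)-J^c(r,x)=\E\Big[\int_0^\infty e^{-U_t}\big\{\xi(1-\phi)^+-c_t(1-\phi)\big\}(r_t,\hat X_t^c)\md t\Big].
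\]
The expression in braces is non-negative. It is at most $\xi/n$ for the feedback rule $\xi\min\{1,n(1-\phi)^+\}$. This rule is Lipschitz in $x$, locally uniformly in $r$, so it defines an admissible strategy. Hence $F=v$. By Girsanov's theorem, $(r_t,\hat X^c_t)$ has a density for $t>0$. So the last display also gives the characterization of the maximizers.
\end{proof}

\subsection{BSDE approach}

Now let $(c,\tau)$ be an arbitrary self-consistent pair, let $Y$ be as in Lemma \ref{lem:response}, and put $Z_t:=(r_t,X^c_t)$. Up to $\tau=\tau_c$ we have the coupled system
\[
\md X^c_t=(\mu-c_t)\md t+\sigma\md W_t,\qquad \md Y_t=r_tY_t\md t+\md M_t,\qquad Y_\tau=1\ \text{ on }\{\tau<\infty\},
\]
where $M$ is a local martingale and $c$ obeys \eqref{rule}. We have to show that $Y=\phi(Z)$. Gronwall's lemma is not available, because the rule \eqref{rule} jumps at $Y=1$. Instead, we enclose $Y$ between the functions
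\[
u^\lambda:=v^\lambda+\lambda\Theta,\qquad\text{which satisfy}\qquad\mG u^\lambda-\xi\one_{[u^\lambda<1]}u^\lambda_x=\lambda\mA\Theta .
\]
For $\lambda\ne0$ and finite $t\le\tau$, let
\[
D^\lambda_t:={\rm sgn}(\lambda)\big(u^\lambda(Z_t)-Y_t\big).
\]
Both $v^\lambda(Z_t)$ and $Y_t$ lie in $[0,\Psi(r_t)e^{-\beta X^c_t}]$. Hence
\begin{equation}\label{Dlower}
D_t^\lambda\ge|\lambda|\Theta(r_t)-\Psi(r_t)e^{-\beta X_t^c},\qquad\text{and}\qquad D^\lambda_\tau=|\lambda|\Theta(r_\tau)\ \text{ on }\{\tau<\infty\}.
\end{equation}
Choose $n=n(\lambda)$ such that $\Psi e^{-\beta x}\le|\lambda|\Theta/2$ whenever $|r|\ge n$ or $x\ge n$, and let $Q_\lambda:=(-n,n)\times(0,n)$. Then $D^\lambda_t\ge|\lambda|/2$ whenever $Z_t\notin Q_\lambda$.

\begin{Lemma}\label{lem:gap}
Let $\lambda\neq0$ and suppose that a.s.\ $D_t^\lambda\ge0$ for all $t<\tau$. Then there is a constant $\eps>0$ such that a.s.\ $D^\lambda_t\ge\eps$ for all $t<\tau$.
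\end{Lemma}

\begin{proof}
We drop the index $\lambda$. Let $t\ge0$ and $h\in(0,1)$, and suppose that the event
\[
A:=\{t<\tau,\ Z_t\in Q,\ D_t\le h^2\}\in\mF_t
\]
has positive probability. Write $\mP_A$ and $\E_A$ for conditioning on $A$. The constants below depend neither on $t$ nor on $h$. Let $\rho\le\tau$ be the first exit time of $Z$ from $Q$ after $t$, and let $\rho_s:=\rho\wedge(t+s)$ for $0\le s\le h$.

$\bullet$ It\^o's formula and the martingale property of $e^{-U}Y$ give
\begin{align*}
\E_A\big[e^{U_t-U_{\rho_s}}D_{\rho_s}\big]=\E_A[D_t]+\E_A\Big[\int_t^{\rho_s}e^{U_t-U_y}\big\{|\lambda|\mA\Theta+{\rm sgn}(\lambda)(\xi\one_{[u<1]}-c_y)u_x\big\}(Z_y)\md y\Big].
\end{align*}
If $|u(Z_y)-1|>D_y$, then $u(Z_y)-1$ and $Y_y-1$ have the same strict sign. In this case $c_y=\xi\one_{[u(Z_y)<1]}$ by \eqref{rule}. The discount factors lie in $[e^{-n},e^n]$, and $\mA\Theta\le-\kappa$. Since $D\ge0$, we obtain
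\begin{equation}\label{key}
\E_A[D_{\rho_s}]+\E_A[\rho_s-t]\le Kh^2+K\,\E_A\Big[\int_t^{\rho_s}|u_x(Z_y)|\one_{[|u(Z_y)-1|\le D_y]}\md y\Big].
\end{equation}

$\bullet$ As $u_x$ is bounded on $Q$, \eqref{key} gives $\E_A[D_{\rho_s}]\le Kh$ for all $s\le h$. Recall that $D_\rho\ge|\lambda|/2$. Markov's inequality shows that, for $\eta>0$ and $y\in[t,t+h]$,
\begin{equation}\label{markov}
\mP_A[\rho\le t+h]\le Kh,\qquad\mP_A[y<\rho,\ D_y>\eta]\le Kh/\eta .
\end{equation}

$\bullet$ On $[t,\rho_h]$, the process $N=u(Z)$ is a continuous semimartingale with bounded drift, and $\sigma^2u_x(Z_y)^2\md y\le\md\langle N\rangle_y\le K\md y$. By Tanaka's formula, its expected local time on this interval is at most $K\sqrt h$, at every level. The occupation time formula gives
\[
\E_A\Big[\int_t^{\rho_h}u_x(Z_y)^2\one_{[|u(Z_y)-1|\le\eta]}\md y\Big]\le K\eta\sqrt h .
\]
By the Cauchy--Schwarz inequality, the same expectation with $|u_x|$ in place of $u_x^2$ is at most $K\eta^{1/2}h^{3/4}$.

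$\bullet$ Take $s=h$ in \eqref{key} and split the integral according to whether $D_y>\eta$. With \eqref{markov} and $\eta=h^{5/6}$ we get
\[
h(1-Kh)\le\E_A[\rho_h-t]\le K\big(h^2+h^2/\eta+\eta^{1/2}h^{3/4}\big)\le 3Kh^{7/6}.
\]
This is false for a sufficiently small $h$, which does not depend on $t$. For this $h$ we therefore have $\mP[A]=0$ for every $t$. By right-continuity, the claim holds with $\eps=\min\{h^2,|\lambda|/2\}$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $0<\xi<\infty$. For every initial state $(r,x)\in\HH$, the stopping time $\tau^*$ is, up to null sets, the only self-consistent horizon. Every self-consistent pair $(c,\tau)$ satisfies
\[
c_t=\xi\one_{[r_t>\alpha(X_t^c)]}\qquad\md t\otimes\mP\text{-a.e.\ on }\{t<\tau\},
\]
where $\alpha$ is the curve from Lemma \ref{lem:curve}.
\end{Theorem}

\begin{proof}
Existence is Lemma \ref{lem:exist}. For a self-consistent pair $(c,\tau)$, let
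\[
\Lambda:=\{\lambda\ne0:\ \text{a.s.\ }D^\lambda_t\ge0\text{ for all }t<\tau\}.
\]
By \eqref{Dlower}, $\Lambda$ contains $1$ and $-1$. By Lemma \ref{lem:family}, it is closed in $\R\setminus\{0\}$.

It is also open. Indeed, let $\lambda\in\Lambda$, take $\eps$ from Lemma \ref{lem:gap}, and let $\lambda'$ be so close to $\lambda$ that $\lambda'/\lambda\ge1/2$ and $|u^{\lambda'}-u^\lambda|\le\eps$ on $Q_\lambda$. If $Z_t\in Q_\lambda$, then $D_t^{\lambda'}\ge D_t^\lambda-\eps\ge0$. Otherwise $D^{\lambda'}_t\ge0$ by \eqref{Dlower} and the choice of $Q_\lambda$.

Hence $\Lambda=\R\setminus\{0\}$. Letting $\lambda\to0$ from both sides gives $Y_t=\phi(Z_t)$ for $t<\tau$. By Girsanov's theorem, $Z$ spends zero time on the curve $r=\alpha(x)$. So \eqref{rule} gives the formula for $c$, and $X^c$ solves \eqref{sde} up to $\tau$. By pathwise uniqueness, $X^c=X^*$ up to $\tau$, and thus $\tau=\tau^*$.
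\end{proof}

\begin{Remark}
No benchmark horizon $\tau_\zeta$ is self-consistent. Otherwise $\int_0^{\tau^*}c^*_s\md s=\zeta\tau^*$ on $\{\tau^*<\infty\}$, so on this event the company would pay during exactly the fraction $\zeta/\xi$ of its life. But by Girsanov's theorem, $(r_t,X_t^*)$ stays close to any given continuous path from $(r,x)$ on a bounded interval with positive probability. So this fraction can be close to $0$, and it can be close to $1$.
\end{Remark}

\section{Dividend Maximization with a Large Maximal Rate}\label{sec:large}

We now vary $\xi$ and write $\phi^\xi$, $\alpha^\xi$, $F^\xi$ and $\tau^{*,\xi}$. Assumption \ref{ass} remains in force.

\begin{Remark}
For small $\xi$ we have $\alpha^\xi<0$, so that the company pays at every positive interest rate, as in \cite{eks}. Indeed, the estimates in Lemma \ref{lem:family} are uniform for $\xi\le1$. As $\xi\to0$, every limit point of $\phi^\xi$ solves \eqref{pde} with $\xi=0$, and so equals $\E[e^{-U_{\tau_0}}]$ by the proof of Lemma \ref{lem:exist}. The convergence holds in $C^1$ on bounded subsets of $\overline\HH$. For $r=0$,
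\[
\E[e^{-U_t}]=\exp\Big\{-\tilde bt+\frac{\tilde b}a(1-e^{-at})-\frac{\delta^2}{4a^3}(1-e^{-at})^2\Big\}\le1 .
\]
So the limit at $(0,x)$ is at most $\mP[\tau_0<\infty]=e^{-2\mu x/\sigma^2}$. It is thus below $1$ for $x>0$ and has a negative slope at $x=0$. Together with \eqref{far}, this gives $\phi^\xi(0,x)<1$ for all $x>0$ if $\xi$ is small.
\end{Remark}

\subsection{Properties of the functions $\phi^\xi$}

We first bound the value of one unit paid at an arbitrary stopping time. This is a standard stopping problem; compare \cite{eis18} for the related consumption problem with deterministic wealth. Let
\[
H(r):=\int_0^\infty s^{\tilde b/a-1}\exp\Big\{-\frac{\delta^2}{4a}s^2-\hat bs+\Big(s-\frac1a\Big)r\Big\}\md s,\qquad \hat b=b-\frac{\delta^2}{a^2}.
\]
By \eqref{doob} and an integration by parts in $s$, we have $\mA H=0$. Further, $H''>0$ and $H(r)\to\infty$ as $r\to\pm\infty$. So $H$ has a unique minimizer $r^*$. At this point $\frac{\delta^2}2H''(r^*)=r^*H(r^*)$, and therefore $r^*>0$. Put
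\[
p(r):=\frac{H(r\wedge r^*)}{H(r^*)},\qquad\rho^*:=\inf\{t\ge0:r_t\ge r^*\}.
\]
Then $p$ is $C^1$ and piecewise $C^2$, with $1\le p\le K\Theta$ and $\mA p=-r\one_{[r>r^*]}\le0$. It\^o's formula and \eqref{int1} give
\begin{equation}\label{p}
\E[e^{-U_\tau}]\le p(r)=\E[e^{-U_{\rho^*}}]\qquad\text{for every stopping time }\tau .
\end{equation}
In particular, $\phi^\xi\le p$ and $\alpha^\xi\le r^*$. The next estimate is of Oleinik's type.

\begin{Lemma}\label{lem:oleinik}
Let $\xi>\mu$ and $g:=\Theta/(\xi-\mu)$. Then $\phi^\xi\ge1-xg$ and $\phi_x^\xi\ge-g$ on $\overline\HH$.
\end{Lemma}

\begin{proof}
Write $\phi=\phi^\xi$. The function $f=1-xg$ satisfies
\[
\mG f+\xi\,\partial_x(1-f)^+=\Theta-r-x\mA g\ge0 .
\]
Subtracting \eqref{pde} gives $\mL_\theta(f-\phi)\ge0$ for some $\theta$ with values in $[\mu-\xi,\mu]$. So $\phi\ge f$ by Lemma \ref{lem:comp}. In particular, $w:=-\phi_x-g$ satisfies $w(r,0)\le0$.

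Now let $\theta=\mu-\xi\one_{[\phi<1]}$. Differentiating \eqref{pde} in $x$ gives $\mL_\theta\phi_x=0$, and so
\[
\mL_\theta w=-g\,\theta_x-\mA g .
\]
On the open set $\{w>0\}$ we have $\phi_x<0$. There $\theta$ is locally non-increasing in $x$, so $\theta_x\le0$ as a distribution. Thus $\mL_\theta w\ge0$ on this set, and Lemma \ref{lem:comp} gives $w\le0$.
\end{proof}

\subsection{Properties of the limit curve}

The value $F^\xi$ is non-decreasing in $\xi$. By \eqref{J} and \eqref{int2} it has a finite limit $F^\infty$. By Theorem \ref{thm:ver} and Lemma \ref{lem:oleinik}, $F^\xi+x^2g/2$ is convex in $x$, with derivative $\phi^\xi+xg$. Since $g\to0$, the limit $F^\infty$ is convex in $x$. Moreover, all limit points of $\phi^\xi(r,x)$ lie between the left and the right $x$-derivative of $F^\infty$ at $(r,x)$.

Let $\phi^\infty$ be the left derivative. It is non-decreasing and left-continuous in $x$. By Lemma \ref{lem:curve} it is non-increasing in $r$. By Lemma \ref{lem:oleinik} and \eqref{p} it satisfies $1\le\phi^\infty\le p$. Define
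\[
\alpha^\infty(x):=\sup\{r:\phi^\infty(r,x)>1\}\in[-\infty,r^*],\qquad
\mW:=\{(r,x)\in\HH:r<\alpha^\infty(x)\}.
\]
The function $\alpha^\infty$ is non-decreasing and left-continuous, so $\mW$ is open.

\begin{Lemma}\label{lem:limit}
On each compact subset of $\mW$ we have $\phi^\xi>1$ for all large $\xi$. Further, $\alpha^\infty\ge0$ and, in the sense of distributions on $\HH$,
\begin{equation}\label{limitpde}
\mG\phi^\infty+\partial_x\big(rx\one_{[r>\alpha^\infty(x)]}\big)=0 .
\end{equation}
The function $\phi^\infty$ is continuous, $\mW=\{\phi^\infty>1\}$, and $\phi^\xi\to\phi^\infty$ at every point of $\HH$.
\end{Lemma}

\begin{proof}
$\bullet$ Given $(r_0,x_0)\in\mW$, choose $r_1>r_0$ and $0<x_1<x_0$ with $\phi^\infty(r_1,x_1)>1$. For $r\le r_1$ and $x_1\le x\le x_0+1$, Lemmas \ref{lem:curve} and \ref{lem:oleinik} give
\[
\phi^\xi(r,x)\ge\phi^\xi(r_1,x_1)-(x_0+1)g(r_1).
\]
The right-hand side exceeds $1$ for large $\xi$. The first claim follows by compactness.

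$\bullet$ For $\xi\ge2\mu$, Lemma \ref{lem:oleinik} gives $0\le\xi(1-\phi^\xi)^+\le2x\Theta$. Let $m$ be a local weak-$*$ limit point of $\xi(1-\phi^\xi)^+$. Since $\phi^\xi\to\phi^\infty$ a.e.\ and locally boundedly, \eqref{pde} yields
\[
\mG\phi^\infty+m_x=0,\qquad0\le m\le2x\Theta .
\]
By the first claim, $m=0$ on $\mW$. If $r_1>\alpha^\infty(x_1)$, then $\phi^\infty=1$ on $(r_1,\infty)\times(0,x_1)$, so $m_x=r$ there. The bound on $m$ near $x=0$ then forces $m=rx$ on this set. As $m\ge0$, we conclude that $\alpha^\infty\ge0$. These sets cover $\HH\setminus\mW$ up to a null set, which proves \eqref{limitpde}.

$\bullet$ By \eqref{limitpde}, $\mG\phi^\infty$ is the derivative of a locally bounded function. Interior elliptic regularity gives $\phi^\infty\in W^{1,q}_{\rm loc}(\HH)$, so $\phi^\infty$ agrees a.e.\ with a continuous function. Being monotone in each variable, it agrees with that function everywhere. Thus the one-sided derivatives of $F^\infty$ coincide, and the remaining claims follow.
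\end{proof}

\begin{Lemma}\label{lem:shape}
The function $\alpha^\infty$ is continuous and strictly increasing, takes its values in $(0,r^*)$, and tends to $r^*$ as $x\to\infty$.
\end{Lemma}

\begin{proof}
$\bullet$ Suppose that the interval $R=(\alpha^\infty(x_0),\alpha^\infty(x_0+))$ is not empty for some $x_0>0$. Then $\phi^\infty=1$ on $R\times(0,x_0]$ and $\mG\phi^\infty=0$ on $R\times(x_0,\infty)$. By boundary regularity, $\phi^\infty$ is smooth on $R\times[x_0,\infty)$. The part of \eqref{limitpde} concentrated on $R\times\{x_0\}$ reads
\[
\frac{\sigma^2}2\phi_x^\infty(r,x_0+)=rx_0,\qquad r\in R .
\]
The left-hand side is non-increasing in $r$, because $\phi^\infty$ is non-increasing in $r$ and equals $1$ on $R\times\{x_0\}$. The right-hand side is strictly increasing. This contradiction proves continuity.

$\bullet$ Suppose that $\alpha^\infty=r_0$ on an interval $(x_1,x_2)$. In the strip $x_1<x<x_2$, equation \eqref{limitpde} becomes $\mG\phi^\infty=-r\one_{[r>r_0]}$. So $\phi^\infty$ is $C^1$ in the strip. For $0<h<x_2-x_1$, let
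\[
f(r,x):=\phi^\infty(r,x+h)-\phi^\infty(r,x)\ge0 .
\]
Then $\mG f=0$ in the connected set $\mW$. For $x_1<x<x_2-h$ and $r\ge r_0$ we have $f=0$, so $f=f_r=0$ at the boundary points $(r_0,x)$. Hopf's lemma and the strong maximum principle give $f=0$ in $\mW$. (The sign of the zero order coefficient is irrelevant here, since $f\ge0$.) As $h$ was arbitrary, $\phi^\infty(-1,\cdot)$ is constant. The constant exceeds $1$ because $\alpha^\infty\ge0$. But for $r=-1$, \eqref{sandwich} and \eqref{int2} give
\[
\phi^\infty(-1,x)\le\E\Big[\sup_{t\le\tau_0}e^{-U_t}\Big]\to1\qquad\text{as }x\to0 .
\]
So $\alpha^\infty$ is strictly increasing. As $0\le\alpha^\infty\le r^*$, its values lie in $(0,r^*)$.

$\bullet$ Let $r<r^*$, and let $c$ pay at the rate $\xi$ during $[\rho^*,\rho^*+x/\xi]$ and nothing otherwise. Then $C_t\le x$, so $I^c_t\le S_t$ and $|\hat X^c_t-(x-C_t)|\le2S_t$. Insert this in \eqref{J} and let $\xi\to\infty$. By \eqref{int2} and \eqref{p},
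\[
F^\infty(r,x)\ge x-x\,\E\Big[\int_0^{\rho^*}r_te^{-U_t}\md t\Big]-K\Theta(r)=xp(r)-K\Theta(r),
\]
where $K$ does not depend on $x$. Since $p(r)>1$, convexity gives $\phi^\infty(r,x)>1$ for large $x$. Hence $\alpha^\infty(x)\to r^*$.
\end{proof}

\subsection{The strategy and the horizon for large $\xi$}

Outside $\mW$ we have $\phi^\xi\to1$, which does not yet tell us whether the company pays. This is settled by the non-degeneracy argument known from the obstacle problem \cite{caff}.

\begin{Lemma}\label{lem:pay}
If $r_1>\alpha^\infty(x_1)$, then $\alpha^\xi<r_1$ on $(0,x_1]$ for all large $\xi$.
\end{Lemma}

\begin{proof}
Choose $d>0$ with $r_0:=r_1-2d>\alpha^\infty(x_1+d)$. Then $r_0>0$. On $[r_0,\infty)\times[0,x_1+d]$, Lemmas \ref{lem:curve} and \ref{lem:oleinik} give
\[
\phi^\xi-1\le\eps_\xi:=\phi^\xi(r_0,x_1+d)-1+(x_1+d)g(r_0),
\]
and $\eps_\xi\to0$ by Lemma \ref{lem:limit}. For $z_0=(r_1-d,x_0)$ with $0<x_0\le x_1$, consider
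\[
f(z):=\phi^\xi(z)-1-\eta|z-z_0|^2\qquad\text{on }\Delta:=\{z\in\overline\HH:|z-z_0|\le d\}.
\]
Here $\eta>0$ is chosen, independently of $x_0$ and $\xi$, such that $\eta(\mG+r)|z-z_0|^2<r_0$ on $\Delta$.

If $\eps_\xi\le\eta d^2$, then $f\le0$ on $\partial\Delta$. Suppose that $f$ has a positive interior maximum. Near that point $\phi^\xi>1$, so $\mG\phi^\xi=0$ and $\phi^\xi$ is smooth. Then $(\mG+r)f>r\phi^\xi-r_0>0$ there. This is impossible at a maximum, since $\mG+r$ has no zero order term. Hence $\phi^\xi(z_0)\le1$, that is, $\alpha^\xi(x_0)\le r_1-d$.
\end{proof}

\begin{Theorem}\label{thm:large}
Let Assumption \ref{ass} hold, and let $\xi\to\infty$ with the other parameters fixed.
\begin{enumerate}
\item[(i)] The curves $\alpha^\xi$ converge locally uniformly on $(0,\infty)$ to the function $\alpha^\infty:(0,\infty)\to(0,r^*)$, which is continuous, strictly increasing and tends to $r^*$ at infinity.
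\item[(ii)] Let $r=\alpha^\infty(\bar x)$ for some $\bar x>0$, and let $0<\eps<\bar x$. There are constants $0<k_1<k_2$ such that, for all large $\xi$, at the interest rate $r$ the self-consistent strategy
\[
\text{pays for }x\in(0,\bar x-\eps],\quad\text{waits for }x\in[\bar x+\eps,k_1\xi],\quad\text{pays for }x\ge k_2\xi .
\]
In particular, $\alpha^\xi$ takes positive values and is not monotone for large $\xi$.
\item[(iii)] For every initial state in $\HH$, and a.s.\ along every sequence $\xi\to\infty$,
\[
\tau^{*,\xi}\to\tau^\infty:=\tau_0\wedge\inf\{t<\tau_0:r_t\ge\alpha^\infty(X_t)\}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) The properties of $\alpha^\infty$ are in Lemma \ref{lem:shape}. Fix a compact interval in $(0,\infty)$ and $\eps>0$. The graph of $\alpha^\infty-\eps$ over the interval is a compact subset of $\mW$. So $\alpha^\xi>\alpha^\infty-\eps$ there for large $\xi$, by Lemma \ref{lem:limit}. For the upper bound, apply Lemma \ref{lem:pay} with $r_1=\alpha^\infty(x_1)+\eps$ at the points $x_1$ of a fine partition, and use the uniform continuity of $\alpha^\infty$.

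(ii) The first range follows from Lemma \ref{lem:pay}. For $x\ge\bar x+\eps$, Lemma \ref{lem:oleinik} gives
\[
\phi^\xi(r,x)\ge\phi^\xi(r,\bar x+\eps)-\frac{x\,\Theta(r)}{\xi-\mu},
\]
and $\phi^\xi(r,\bar x+\eps)\to\phi^\infty(r,\bar x+\eps)>1$. This gives the second range for a small $k_1$. The third follows from \eqref{far}, because $\xi\beta\to\kappa$ by \eqref{beta}.

(iii) The time $\tau^\infty$ is the exit time of $(r_t,X_t)$ from $\mW$. It is finite, since $\tau^\infty\le\rho^*$. For $t<\tau^\infty$, the path of $(r_s,X_s)$ on $[0,t]$ has a compact neighbourhood in $\mW$. By Lemma \ref{lem:limit}, $\phi^\xi>1$ on this neighbourhood for large $\xi$. Then no dividend is paid up to time $t$, and $\tau^{*,\xi}>t$. Hence $\liminf\tau^{*,\xi}\ge\tau^\infty$.

If $\tau^\infty=\tau_0$, we are done, because $\tau^{*,\xi}\le\tau_0$. Otherwise, let $(r',x')$ be the exit point, so that $x'>0$ and $r'\ge\alpha^\infty(x')$. Started at this point, the process $(r_t,X_t)$ lies in $\{r>r',\,x<x'\}$ at time $t$ with a probability tending to $1/4$ as $t\to0$. By the strong Markov property and Blumenthal's law, it enters this quadrant immediately after $\tau^\infty$. So there are times $\tau^\infty<t_1<t_2$, arbitrarily close to $\tau^\infty$, and $r_1>r'$ such that $r_t\ge r_1$ and $X_t\le x'$ on $[t_1,t_2]$. Since $X^*\le X$, Lemma \ref{lem:pay} shows that for large $\xi$ the company pays at the rate $\xi$ throughout $[t_1,t_2]$ unless it is ruined. If also $\xi(t_2-t_1)>x'$, then $\tau^{*,\xi}\le t_2$. Hence $\limsup\tau^{*,\xi}\le\tau^\infty$.
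\end{proof}

In economic terms, a unit kept in the company is received at the horizon. At a small positive interest rate, keeping it is worthwhile only if the company is likely to live to see negative rates. A company close to ruin cannot expect this. It pays, and thereby confirms the forecast of an early ruin. A richer company can expect to survive, so it waits, which again confirms the forecast. Finally, a surplus much larger than $\xi$ takes a long time to pay out. Over such a period the positive long-term yield prevails, and the company pays once more.

Theorem \ref{thm:large} shows that the strategy switches at least twice as the surplus grows. We have not proved that it switches at most twice, and we do not know whether $\alpha^\xi$ is unimodal for every $\xi$.

\end{document}
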